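\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\brd}{b^{\mathrm{rd}}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mF}{\mathsf{F}}
\newcommand{\mW}{\mathsf{W}}
\newcommand{\mZ}{\mathsf{Z}}

\title{Random Memory Detects the Need for Memory:\\[6pt]
\large A Sharp Analysis of the $\lambda$-Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot observe the state can still test whether it is missing
something. It estimates its values twice, with two settings of the
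temporal-difference parameter $\lambda$, and compares the results. This
$\lambda$-discrepancy is zero in every Markov environment. It can also be zero,
under every memoryless policy, in an environment that cannot be solved without
memory. In the known example, one randomly wired bit of memory makes the
discrepancy appear. We determine when this repair works in general.

Enough random memory always works, and we find how much is enough. If
observations reveal the time step, one bit suffices in every environment. If
they do not, no fixed number of bits suffices. For episodes of length $T$,
comparing TD(0) with Monte Carlo requires $T/2$ memory states in the worst case,
up to an additive constant. The obstruction is the Amitsur--Levitzki identity
for matrices. We also characterize exactly the environments in which no memory
produces a discrepancy.

The discrepancy also limits what memory is worth. The return gained from $k$
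memory states is at most a polynomial in $k$ and $T$ times the largest
discrepancy produced by $2k+4$ states. This bound does not depend on the size of
the environment. It fails if the largest discrepancy is replaced by that of a
random memory.
\end{abstract}

\section{Introduction}\label{sec:intro}

A critic that sees only observations can estimate a value in two ways. It can
average the returns that actually followed, or it can bootstrap from its own
estimate at the next observation. When observations are Markov the two answers
agree. When different states look alike they need not \citep{singh1994}.

\citet{allen2024} turned this disagreement into a test for partial observability
and a loss for learning memory. Their \emph{$\lambda$-discrepancy} is the
distance between the fixed points of TD($\lambda$) for two values of $\lambda$.
They proved that it vanishes in Markov environments, and that if it is nonzero
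for one policy then it is nonzero for almost all. They also found an environment
that escapes the test. In their Parity Check task the correct action depends on
two earlier observations, yet every memoryless policy has zero discrepancy. They
observed numerically that a random one-bit memory exposes this example.

That leaves open whether the test can be trusted. Does a random memory expose
every environment in which memory matters? Is one bit always enough? Does a
small discrepancy say anything about return?

We use two terms to state the answers. An environment \emph{needs memory} if
some history-dependent policy has higher return than every memoryless policy. It
is \emph{$k$-silent} if the discrepancy is zero for every controller with $k$
memory states. The question is how large $k$ must be before no environment is
both. For episodes of length $T$ and the standard pair $\lambda\in\{0,1\}$, we
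show that the least such $k$ lies between $\lfloor (T-1)/2\rfloor+1$ and
$\lfloor (T-1)/2\rfloor+4$. When observations include a clock, two states
suffice for every $T$.

\paragraph{Why a small memory misses things.}
Each observation and action updates the distribution of the memory by a matrix,
so a history acts by a product of matrices. The critic sees only weighted sums
of these products. With a clock, each time step has its own matrices, and two
states can single out any history. Without a clock the same matrices are used at
every step, and small matrices obey identities. Take $2k$ matrices of size
$k\times k$, multiply them in every order, and attach the sign of the
permutation to each product. The sum is always zero. An environment can hide the
correct action in that sign.

\paragraph{Contributions.}
\begin{itemize}\itemsep3pt
\item \emph{Completeness} (\S\ref{sec:complete}). For any two values of
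$\lambda$, a large enough random memory exposes every environment that needs
memory, with probability one. With a clock, one bit does.
\item \emph{How much memory the test needs} (\S\ref{sec:size}). We determine the
worst-case requirement to within three states for the standard pair, and to
within a factor of about two for every pair.
\item \emph{What stays hidden} (\S\ref{sec:silent}). We give a necessary and
sufficient condition for silence at every memory size.
\item \emph{What the discrepancy certifies} (\S\ref{sec:value}). Its maximum over
small controllers bounds the return that small controllers can gain from memory.
\end{itemize}

All results concern exact fixed points of tabular critics. We do not give an
efficient procedure for finding a controller with a large discrepancy.
Section~\ref{sec:limitations} describes the remaining gaps.

\section{Setting: two critics and a finite memory}\label{sec:model}

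\subsection{Environment}

The environment has $n$ hidden states and finite sets $O$ and $A$ of
observations and actions. The first state has law $p_0$, a row vector. In state
$s$ the agent sees $o\sim\Phi(\cdot\mid s)$, takes an action $a$ and earns
$r_a(s)$. The next state is drawn from the substochastic matrix $P_a$, whose
missing mass ends the episode. The discount is $\gamma\in(0,1)$. We delete
states and observations that no policy can reach.

The environment has \emph{horizon} $T\ge2$ if every episode has at most $T$
steps, and we allow $T=\infty$. It is \emph{clocked} if each observation can
occur at only one time step. An agent that already has a finite memory can count
it as part of the observation, so the results also apply to testing a learned
representation.

\paragraph{Notation.}
A \emph{letter} is a pair $c=(o,a)$. For a word $w=c_1\cdots c_t$ put
\[
D_o=\mathrm{diag}\,\Phi(o\mid\cdot),\qquad M_{(o,a)}=D_oP_a,\qquad
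b_w=p_0M_{c_1}\cdots M_{c_t}.
\]
Thus $b_w$ is the unnormalized law of the hidden state after $w$. Let
\[
\B=\mathrm{span}\{b_w:|w|\ge1\},\qquad \ell=\min(n,\,T-1).
\]
Words of length at most $\ell$ already span $\B$. Indeed, $b_w=0$ for
$|w|\ge T$, and the span of the words of length at most $j$ grows strictly with
$j$ until it stabilizes.

A \emph{history} is a pair $h=(w,o)$ with $b_wD_o\ne0$. For a memoryless policy
$\pi$ write
\[
P_\pi=\sum_{o,a}\pi(a\mid o)M_{(o,a)},\quad
r_\pi=\sum_{o,a}\pi(a\mid o)D_or_a,\quad
V^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\quad
Q^\pi_a=r_a+\gamma P_aV^\pi .
\]
The action value of a history is $Q^\pi(h,a)=b_wD_oQ^\pi_a/(b_wD_o\one)$.

\subsection{Controllers and their critics}

A \emph{controller} $C=(\nu,\pi,\mu)$ with $k$ memory states draws
\[
m_0\sim\nu,\qquad a_t\sim\pi(\cdot\mid o_t,m_t),\qquad
m_{t+1}\sim\mu(\cdot\mid m_t,o_t,a_t).
\]
A \emph{random controller} has its parameters drawn from any density on this
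product of simplices. The initial law $\nu$ is one of the parameters. A fixed
initial memory state gives the same model when episodes open with a dummy step.

The critic stores a number for each \emph{cell} $y=(o,m,a)$. Write
$y_t=(o_t,m_t,a_t)$ and $d(y)=\sum_t\gamma^t\Pr(y_t=y)$, and call $y$
\emph{visited} if $d(y)>0$. The $\lambda$-return \citep{sutton1988} of a table
$q$ is
\[
G^\lambda_t(q)=r_{a_t}(s_t)+\gamma\bigl[(1-\lambda)\,q(y_{t+1})
+\lambda\,G^\lambda_{t+1}(q)\bigr],
\]
with all terms zero after the episode ends. The TD($\lambda$) fixed point
$q^\lambda$ solves
\begin{equation}\label{eq:td}
d(y)\,q(y)=\sum_{t\ge0}\gamma^t\,\E\bigl[\one\{y_t=y\}\,G^\lambda_t(q)\bigr].
\end{equation}
After division by $d(y)$ the right side is a sup-norm contraction. So
$q^\lambda$ is unique on visited cells and bounded by $\|r\|_\infty/(1-\gamma)$.
We set it to zero elsewhere.

Fix $\lambda\ne\lambda'$ in $[0,1]$. The discrepancy is
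\[
\Lambda(C)=\sum_y d(y)\,\bigl|q^\lambda(y)-q^{\lambda'}(y)\bigr| .
\]
The choice of norm matters only in \S\ref{sec:value}. The \emph{standard pair}
is $\{\lambda,\lambda'\}=\{0,1\}$.

\subsection{A zero--one law}

One witness is enough to show that a random controller succeeds. The following
lemma applies the dichotomy of \citet{allen2024} to all parameters of the
controller.

\begin{lemma}[Zero--one law]\label{lem:generic}
If $C_i\to C$, then the fixed points of $C_i$ converge to those of $C$ on the
cells that $C$ visits. If the environment is not $k$-silent, then a random
controller with $k$ or more states has $\Lambda>0$ almost surely.
\end{lemma}

\section{What agreement between two critics forces}\label{sec:complete}

\subsection{Reading a history with few states}

We first need controllers that can tell histories apart. A \emph{reader} of size
$j$ has states $1,\dots,j$ in a line, followed by an exit state $\mE$. It starts
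in state $1$, or in $\mE$ if $j=0$, and acts uniformly at random. After each
letter it stays, advances by one, or drops to an absorbing state $\mZ$. The
three probabilities may depend on the state and the letter. Let $\brd$ be the
discounted, unnormalized law of the hidden state on arrival at $\mE$.

\begin{lemma}[Two letters per state]\label{lem:reader}
Let $\psi\in\mathbb R^n$. If $\brd M_c\psi=0$ for every letter $c$ and every
reader of size at most $\lfloor\ell/2\rfloor$, then $b\psi=0$ for all $b\in\B$.
\end{lemma}

\subsection{Bootstrapping must be exact}

Adding memory changes the critic's values, and those changes could cancel the
effect we want to see. We avoid this by starting the reader only rarely. The
values in $\mZ$ then stay almost fixed, while the cells of $\mE$ still have to
satisfy their own equations.

Let $\pi$ be a memoryless policy of full support and $q$ a table on $O\times A$.
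For $\alpha\in[0,1]$ define
\begin{equation}\label{eq:U}
\widetilde V=\sum_{o,a}\pi(a\mid o)\,q(o,a)\,D_o\one,\qquad
e=r_\pi+\gamma P_\pi\widetilde V-\widetilde V,\qquad
U_\alpha=\widetilde V+\alpha(I-\gamma\alpha P_\pi)^{-1}e .
\end{equation}
The vector $U_\alpha$ is the continuation value that the $\alpha$-return assigns
to each hidden state. It runs from the critic's estimate $U_0=\widetilde V$ to
the true value $U_1=V^\pi$.

\begin{proposition}[Exact bootstrapping]\label{prop:exact}
Suppose the environment is $(\lfloor\ell/2\rfloor+2)$-silent, or is clocked and
$2$-silent. Let $q$ be the TD($\lambda$) fixed point of a memoryless policy
$\pi$ of full support. Then $bU_\alpha=bV^\pi$ for all $b\in\B$ and
$\alpha\in[0,1]$, and $q$ is the TD($\alpha$) fixed point for every $\alpha$.
\end{proposition}

\subsection{The past cannot matter for decisions}

Proposition~\ref{prop:exact} averages over the next observation and action. To
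compare individual actions we add a memory state that pools all histories and
can play any action. The reader then checks each history against the pool.

Say that \emph{action gaps are history-free} if, for every memoryless $\pi$ and
all $a,a'$, the difference $Q^\pi(h,a)-Q^\pi(h,a')$ depends on $h$ only through
its last observation.

\begin{theorem}[Completeness]\label{thm:complete}
For any $\lambda\ne\lambda'$, if the environment is
$(\lfloor\ell/2\rfloor+4)$-silent, then action gaps are history-free and some
deterministic memoryless policy is optimal among all policies. Hence in an
environment that needs memory, a random controller with at least
\[
\bigl\lfloor\tfrac12\min(n,\,T-1)\bigr\rfloor+4
\]
states has $\Lambda>0$ almost surely.
\end{theorem}

The test thus needs about $\log_2\min(n,T)$ bits, however much memory an optimal
policy needs. A clock reduces this to a constant.

\begin{theorem}[One bit with a clock]\label{thm:clock}
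In a clocked environment, both conclusions of Theorem~\ref{thm:complete} hold
with two memory states.
\end{theorem}

One state is not enough, by the Parity Check construction. Show two independent
fair signs at times $0$ and $1$. At time $2$, show a blank and pay the product
of the signs and an action in $\{\pm1\}$. For any memoryless policy, $q=0$
solves \eqref{eq:td} at every $\lambda$. Theorem~\ref{thm:clock} shows that the
one-bit repair of this example works in all clocked environments. The proofs for
this section are in Appendix~\ref{app:complete}.

\section{How much memory the test needs: a sharp law}\label{sec:size}

It is natural to suspect that the clock is only a convenience of the proof. The
following environment shows that it is needed.

In the \emph{shuffle} with $N\ge2$ cards, a uniformly random permutation
$\sigma$ of $\{1,\dots,N\}$ is shown one card at a time. A blank observation
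follows. Actions are $\pm1$ and do not affect the cards. The only reward is
$a\cdot\sgn(\sigma)$, paid at the blank. The horizon is $N+1$. The optimal
return is $\gamma^N$, and every memoryless policy has return zero.

\begin{proposition}[The shuffle is silent]\label{prop:shuffle}
Take any $k$-state controller in the shuffle. If $N\ge2k$, then $q^0=q^1=0$. If
$N\ge4k$, then $q^\lambda=0$ for every $\lambda\in[0,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:shuffle}. Let $k^*(T)$ be the least $k$ such
that no environment of horizon $T$ both needs memory and is $k$-silent.

\begin{theorem}[Size law]\label{thm:size}
For the standard pair and every finite $T\ge2$,
\[
\Bigl\lfloor\frac{T-1}{2}\Bigr\rfloor+1\;\le\;k^*(T)\;\le\;
\Bigl\lfloor\frac{T-1}{2}\Bigr\rfloor+4 .
\]
For any other pair the upper bound is the same, and
$k^*(T)\ge\lfloor (T-1)/4\rfloor+1$.
\end{theorem}

\begin{proof}
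The upper bound is Theorem~\ref{thm:complete}. The lower bounds are trivial for
$T=2$, and otherwise follow from Proposition~\ref{prop:shuffle} with $N=T-1$.
\end{proof}

For every pair, then, the requirement is $\log_2T+O(1)$ bits. The failures begin
early. Four cards defeat every one-bit controller for the standard pair, and
eight cards do so for all pairs at once.

\section{Which environments stay silent}\label{sec:silent}

We next remove the limit on memory and ask what still escapes. The expected
answer is the environments in which the current observation determines the value
of every controller. That answer needs one correction.

Put $\B_0=\B+\mathbb R p_0$ and $L_o(b)=bD_o\one$. Call two observations
\emph{twins} if their forms $L_o$ are proportional on $\B_0$. Their relative
probability is then the same after every past. For a controller $\rho$, let
$V^\rho_o(s)$ be its expected return when it is started afresh in state $s$ with
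first observation $o$. For a class $\K$ of twins define
\[
L_\K(b)=\sum_{o\in\K}bD_o\one,\qquad
J^\rho_\K(b)=\sum_{o\in\K}bD_oV^\rho_o .
\]

\begin{theorem}[Silence at every size]\label{thm:silent}
For any $\lambda\ne\lambda'$, the following are equivalent.
\begin{enumerate}\itemsep2pt
\item[(i)] The environment is $k$-silent for every $k$.
\item[(ii)] For every controller $\rho$ and every class $\K$ of twins,
$J^\rho_\K$ is a constant multiple of $L_\K$ on $\B_0$.
\end{enumerate}
\end{theorem}

Condition (ii) says that, given the class of the current observation, the past
does not help to predict the return of any controller started now. It does not
involve $\lambda$ or $\lambda'$, so with enough memory all pairs detect the same
environments. When there are no distinct twins it is the expected answer above.
The proof is in Appendix~\ref{app:silent}.

Twins cannot be left out of the statement. Let the observations be independent
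fair signs, let there be one action, and pay the product of the last two signs.
The value of a history depends on the previous sign. But the two signs are twins
and the value averages to zero over them, so the environment is silent. It also
does not need memory, as Theorem~\ref{thm:complete} requires.

\section{Does a small discrepancy mean that memory is worth little?}
\label{sec:value}

The results so far distinguish zero from nonzero. A learner can only establish
that a discrepancy is small, so we now relate its size to return. Let $J_k$ be
the best return of a $k$-state controller, and let $\Lambda_k$ be the largest
discrepancy of one.

\begin{theorem}[Certificate]\label{thm:value}
For the standard pair, in every environment of finite horizon $T$ and for every
$k$,
\[
J_k-J_1\;\le\;256\,k\,T^2\,\Lambda_{2k+4}.
\]
\end{theorem}

The numbers of states, observations and actions do not appear. Since $\Lambda$
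weights cells by their occupancy, the witness cannot owe its discrepancy to
cells that are almost never seen. The theorem also gives a detection bound that
does not grow with $T$. If one bit of memory improves the return at all, then
three random bits produce a discrepancy.

The proof (Appendix~\ref{app:value}) runs two copies of the best controller and
lets both feed one memory state. One copy feeds it regardless of what it
remembers, and the other feeds it selectively. If memory predicts which action
is better, the pooled value is wrong for the selective copy.

The maximum in Theorem~\ref{thm:value} cannot be replaced by a random draw.

\begin{proposition}[Random signals are weak]\label{prop:weak}
For every finite $T\ge2$ there is a family of clocked environments of horizon
$T$, with common observations and actions and with $|r|\le1$, in which $J_1=0$
and $J_2=\gamma^{T-1}$. For every pair $\lambda\ne\lambda'$ and every
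distribution over $k$-state controllers, some member of the family has
\[
\E\,\Lambda(C)\;\le\;4T^2\sqrt{\frac{k}{2^{T-1}-1}} .
\]
\end{proposition}

\section{Limitations}\label{sec:limitations}

The size law is sharp in the horizon but not in the number of hidden states. The
shuffle can be realized with $O(N2^N)$ states, by recording the cards seen, the
current card and the parity so far. In terms of $n$ alone we therefore know only
that the requirement lies between $\Omega(\log n)$ and $n/2+4$. The shuffle also
uses a number of observations that grows with $T$.

Three states separate our bounds for the standard pair, and a factor of about
two separates them for other pairs. The sharper lower bound uses the discounted
weights in \eqref{eq:td}. The upper bounds use the freedom to choose the initial
memory law.

Theorem~\ref{thm:value} is proved for finite horizons and the standard pair. We
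do not claim that the factor $kT^2$ is optimal. We do not analyse sampling
error, neural critics, or the cost of maximizing the discrepancy.

\section{Related work}\label{sec:related}

\citet{singh1994} showed that TD(0) on observations need not converge to the
average return. \citet{mccallum1996} grew a memory by testing whether a
distinction helps to predict return. The discrepancy, its dichotomy over
policies, Parity Check and the idea of exposing it with random memory are due to
\citet{allen2024}. Their dichotomy assumes a policy with nonzero discrepancy.
Theorems~\ref{thm:complete} and~\ref{thm:clock} construct a witness from the
sole assumption that memory helps.

Other tests look beyond the reward. \citet{koepernik2025} compare general value
functions of observable signals, which detects partial observability that the
reward does not reflect. \citet{shi2020} test the Markov property directly. We
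keep the original reward-based test, and show that with random memory it misses
nothing that affects the optimal return.

Several tools are borrowed. The span argument of \S\ref{sec:model} is standard
for probabilistic automata \citep{tzeng1992} and predictive state
representations \citep{littman2001}. The reader is the staircase argument that
accompanies the identity of \citet{amitsur1950}. \citet{bogdanov2005} use that
degree bound to test noncommutative polynomials on random matrices. The proof of
Theorem~\ref{thm:value} uses the performance difference identity of
\citet{kakade2002}, and a fixed-point argument like that of \citet{perkins2002}.
Proposition~\ref{prop:weak} adapts the Fourier argument against statistical
queries for parities \citep{blum1994}.

\section{Conclusion}\label{sec:conclusion}

With random memory, the $\lambda$-discrepancy detects every environment that
needs memory. It takes one bit when the agent has a clock, and $\log_2T+O(1)$
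bits in the worst case when it does not. The environments that escape at every
size are those in which the past adds nothing to the prediction of returns, once
twin observations are grouped.

For a learned representation, a zero discrepancy under the current policy proves
little. A guarantee comes from adding a few memory states and trying to make the
discrepancy large. If no such controller succeeds, Theorem~\ref{thm:value}
bounds what a memory of comparable size could gain.

\begin{thebibliography}{99}\small
\bibitem[Allen et~al.(2024)]{allen2024}
C.~Allen, A.~Kirtland, R.~Y. Tao, S.~Lobel, D.~Scott, N.~Petrocelli,
O.~Gottesman, R.~Parr, M.~L. Littman and G.~Konidaris. Mitigating partial
observability in sequential decision processes via the lambda discrepancy.
\emph{NeurIPS}, 2024.
\bibitem[Amitsur and Levitzki(1950)]{amitsur1950}
S.~A. Amitsur and J.~Levitzki. Minimal identities for algebras.
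\emph{Proc. Amer. Math. Soc.}, 1:449--463, 1950.
\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly
learning DNF and characterizing statistical query learning using Fourier
analysis. \emph{STOC}, 1994.
\bibitem[Bogdanov and Wee(2005)]{bogdanov2005}
A.~Bogdanov and H.~Wee. More on noncommutative polynomial identity testing.
\emph{IEEE Conference on Computational Complexity}, 2005.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995}
P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.
\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. \emph{ICML}, 2002.
\bibitem[Koepernik et~al.(2025)]{koepernik2025}
P.~Koepernik, R.~Y. Tao, R.~Parr, G.~Konidaris and C.~Allen. General value
discrepancies mitigate partial observability in reinforcement learning.
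\emph{Finding the Frame Workshop, RLC}, 2025.
\bibitem[Littman et~al.(2001)]{littman2001}
M.~L. Littman, R.~S. Sutton and S.~Singh. Predictive representations of state.
\emph{NeurIPS}, 2001.
\bibitem[McCallum(1996)]{mccallum1996}
A.~K. McCallum. \emph{Reinforcement Learning with Selective Perception and
Hidden State}. PhD thesis, University of Rochester, 1996.
\bibitem[Perkins and Pendrith(2002)]{perkins2002}
T.~J. Perkins and M.~D. Pendrith. On the existence of fixed points for
Q-learning and Sarsa in partially observable domains. \emph{ICML}, 2002.
\bibitem[Shi et~al.(2020)]{shi2020}
C.~Shi, R.~Wan, R.~Song, W.~Lu and L.~Leng. Does the Markov decision process fit
the data: testing for the Markov property in sequential decision making.
\emph{ICML}, 2020.
\bibitem[Singh et~al.(1994)]{singh1994}
S.~P. Singh, T.~Jaakkola and M.~I. Jordan. Learning without state-estimation in
partially observable Markovian decision processes. \emph{ICML}, 1994.
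\bibitem[Sutton(1988)]{sutton1988}
R.~S. Sutton. Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.
\bibitem[Tzeng(1992)]{tzeng1992}
W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic
automata. \emph{SIAM J. Comput.}, 21:216--227, 1992.
\end{thebibliography}

\appendix

\section{Proofs for Sections \ref{sec:model} and \ref{sec:complete}}
\label{app:complete}

The \emph{weight} of a memory state $m$ is the row vector
$b^{(m)}=\sum_t\gamma^t\Pr(s_t=\cdot\,,\,m_t=m)$. It is a nonnegative
combination of the vectors $b_w$. Suppose the cell $y=(o,m,a)$ always leads to
memory state $m'$. Then \eqref{eq:td} reads
\begin{equation}\label{eq:cell}
d(y)\,q(y)=\pi(a\mid o,m)\;b^{(m)}\bigl(D_or_a+\gamma M_{(o,a)}U\bigr),
\end{equation}
where $U(s)=\E[(1-\lambda)q(y_t)+\lambda G^\lambda_t(q)\mid s_t=s,\,m_t=m']$.

If $m'$ is absorbing and plays the memoryless policy $\pi$, then $U$ is the
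vector $U_\lambda$ of \eqref{eq:U} for the table $q(\cdot,m',\cdot)$. To see
this, let $H(s)=\E[G^\lambda_t(q)\mid s_t=s,m_t=m']$. The recursion for the
return gives $H-\widetilde V=e+\gamma\lambda P_\pi(H-\widetilde V)$, and
$U=\widetilde V+\lambda(H-\widetilde V)$.

\subsection{Proof of Lemma~\ref{lem:generic}}

The coefficients of \eqref{eq:td} are uniformly convergent series of polynomials
in the parameters, so they are continuous. The fixed points of $C_i$ are
bounded. Each limit point solves the equations of $C$, in which unvisited cells
have coefficient zero. Uniqueness gives the first claim, and it follows that
$\Lambda$ is continuous.

In the interior of the parameter set every cell is visited. The coefficients are
built from entries of resolvents, so they are rational in the parameters. By
Cramer's rule, so is each coordinate of $q^\lambda-q^{\lambda'}$. If all
coordinates vanish identically, continuity makes the environment $k$-silent.
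Otherwise one coordinate is nonzero almost everywhere. Finally, a witness with
$k$ states remains a witness when unused states are added. \qed

\subsection{Proof of Lemma~\ref{lem:reader}}

In state $i$ after letter $c$, let the reader stay with probability $|A|x_{i,c}$
and advance with probability $|A|z_{i,c}$. All small nonnegative values are
allowed. Then
\[
\brd=\sum_u\gamma^{|u|}\kappa(u)\,b_u ,
\]
where $\kappa(u)$ sums, over the paths that read $u$ and end at $\mE$, the
product of the variables along the path. So $\brd M_c\psi$ is a power series
that converges near zero and vanishes on an open set. All its coefficients are
zero.

Fix $u$ with $|u|\le\ell-1$, and take a reader of size
$j=\lceil|u|/2\rceil\le\lfloor\ell/2\rfloor$. Read $u$ along the path that stays
once in each of the first $|u|-j$ states and otherwise advances. The monomial of
this path contains at most one staying variable per state. Since the reader
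never moves back, the monomial determines both the path and the word. Its
coefficient is therefore $\gamma^{|u|}b_uM_c\psi$. Hence $b_w\psi=0$ for
$1\le|w|\le\ell$, and these vectors span $\B$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $\mZ$ be absorbing and play $\pi$. Take a reader of size at most
$\lfloor\ell/2\rfloor$. Let its exit $\mE$ act uniformly and then move to $\mZ$.
Start the reader with probability $\varepsilon$, and otherwise start in $\mZ$.
This controller has at most $\lfloor\ell/2\rfloor+2$ states, so one table
$q_\varepsilon$ solves \eqref{eq:td} for both $\lambda$ and $\lambda'$.

Let $U^\varepsilon_\alpha$ be \eqref{eq:U} for the table
$q_\varepsilon(\cdot,\mZ,\cdot)$. The weight of $\mE$ is exactly
$\varepsilon\brd$. Subtracting the two versions of \eqref{eq:cell} at a cell of
$\mE$ gives
\[
\brd M_c\,(U^\varepsilon_\lambda-U^\varepsilon_{\lambda'})=0
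\qquad\text{for every letter }c.
\]
At $\varepsilon=0$ every cell of $\mZ$ is visited, because $\pi$ has full
support. So $U^\varepsilon_\alpha\to U_\alpha$ by Lemma~\ref{lem:generic}. The
limit does not depend on the reader, and Lemma~\ref{lem:reader} gives
\begin{equation}\label{eq:agree}
b\,(U_\lambda-U_{\lambda'})=0\qquad\text{for all }b\in\B .
\end{equation}

In a clocked environment one state $\mE$ can replace the whole reader. Fix a
word $u$. The state acts uniformly, persists while the letters agree with $u$,
and moves to $\mZ$ at the first disagreement or after time $|u|$. The clock makes
this a valid memory update. The cells of $\mE$ at time $|u|$ are reached only
through $u$. The same argument gives $b_uM_c(U_\lambda-U_{\lambda'})=0$, and so
\eqref{eq:agree} again.

The resolvent identity gives
\[
U_\lambda-U_{\lambda'}
=(\lambda-\lambda')(I-\gamma\lambda P_\pi)^{-1}(I-\gamma\lambda'P_\pi)^{-1}e .
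\]
The space $\B$ is closed under right multiplication by $P_\pi$, and hence by its
resolvents. Apply \eqref{eq:agree} to
$b(I-\gamma\lambda P_\pi)(I-\gamma\lambda'P_\pi)$ to get $be=0$ for all
$b\in\B$. Thus $bU_\alpha=b\widetilde V$ for every $\alpha$, including
$\alpha=1$, where $U_1=V^\pi$.

For the one-state controller $\pi$, equation \eqref{eq:cell} involves $U_\alpha$
only through the row vector $p_0(I-\gamma P_\pi)^{-1}M_c\in\B$. So $q$ solves it
for every $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

\paragraph{Step 1: a pool of histories.}
Fix $\pi$ of full support, a map $f:O\to A$ and a reader of size at most
$\lfloor\ell/2\rfloor$. Use four further states:
\begin{itemize}\itemsep1pt
\item $\mZ$ is absorbing and plays $\pi$;
\item $\mF$ plays $f(o)$ and moves to $\mZ$;
\item $\mW$ plays $\pi$, then stays or moves to $\mF$ with equal probability;
\item the exit $\mE$ acts uniformly and moves to $\mF$.
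\end{itemize}
Start in $\mF$ and in $\mW$ with probability $\varepsilon$ each, start the reader
with probability $\varepsilon^2$, and otherwise start in $\mZ$. By silence the
two critics share a table $q_\varepsilon$. As before,
$U^\varepsilon_\alpha\to U_\alpha$.

The weight of $\mF$ is $\varepsilon\bar b+O(\varepsilon^2)$, where
$\bar b=p_0(I-\tfrac\gamma2P_\pi)^{-1}$. We have $\bar bD_o\one>0$ for every $o$,
and $\bar bM_c\in\B$. Equation \eqref{eq:cell} and Proposition~\ref{prop:exact}
give
\[
q_\varepsilon(o,\mF,f(o))\to\bar Q(o,f(o)),\qquad\text{where}\quad
\bar Q(o,a)=\frac{\bar bD_oQ^\pi_a}{\bar bD_o\one}.
\]
The table $\bar Q$ depends on neither $f$ nor the reader.

\paragraph{Step 2: comparing the reader with the pool.}
The weight of $\mE$ is $\varepsilon^2\brd$. At its cells, \eqref{eq:cell} holds
with
\[
U=\sum_o\Bigl[(1-\lambda)\,q_\varepsilon(o,\mF,f(o))\,D_o\one
+\lambda\bigl(D_or_{f(o)}+\gamma M_{(o,f(o))}U^\varepsilon_\lambda\bigr)\Bigr].
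\]
Subtract the equation for $\lambda'$, divide by $\varepsilon^2$ and let
$\varepsilon\to0$. Proposition~\ref{prop:exact} lets us replace $U_\lambda$ and
$U_{\lambda'}$ by $V^\pi$. What remains is
\[
(\lambda-\lambda')\,\brd M_c\,\psi_f=0,\qquad
\psi_f=\sum_oD_o\bigl(Q^\pi_{f(o)}-\bar Q(o,f(o))\one\bigr).
\]
By Lemma~\ref{lem:reader}, $b\psi_f=0$ on $\B$. Subtract this for two maps $f$
that differ at a single observation:
\begin{equation}\label{eq:gap}
bD_o(Q^\pi_a-Q^\pi_{a'})=\bigl(\bar Q(o,a)-\bar Q(o,a')\bigr)\,bD_o\one
\qquad(b\in\B).
\end{equation}
The identity also holds for $\bar b$, by the definition of $\bar Q$. Since
$\bar b-p_0\in\B$, it holds for $p_0$. So any two histories with the same last
observation have the same action gaps under $\pi$. By continuity this extends
from policies of full support to all memoryless policies.

\paragraph{Step 3: optimality.}
Histories form a countable discounted Markov decision process with bounded
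rewards. Run policy iteration in it from a deterministic memoryless policy.
Change an action only for a strict improvement, and break ties in a fixed order.
Action gaps are history-free, so every iterate is deterministic and memoryless.
Each change weakly raises all history values and strictly raises one. There are
finitely many such policies, so the iteration stops. The last policy satisfies
the Bellman optimality equation at every history and is therefore optimal. The
claim about random controllers follows from Lemma~\ref{lem:generic}. \qed

\subsection{Proof of Theorem~\ref{thm:clock}}

Let $\pi$ have full support, and let $O_t$ be the observations of time $t$. By
Proposition~\ref{prop:exact} the table $q$ of $\pi$ is the Monte Carlo table. For
$o\in O_t$ it equals
$q(o,a)=p_0P_\pi^tD_oQ^\pi_a/(p_0P_\pi^tD_o\one)$. The same proposition with
$\alpha=0$ gives, for $|w|=t\ge1$,
\[
\sum_{o\in O_t}\sum_a\pi(a\mid o)\;b_wD_o\bigl(Q^\pi_a-q(o,a)\one\bigr)=0 .
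\]
The factors multiplying $\pi(a\mid o)$ depend on $\pi$ only at times other than
$t$. We may therefore move a little probability from $a'$ to $a$ at a single
$o\in O_t$ without changing them. This yields
$Q^\pi((w,o),a)-Q^\pi((w,o),a')=q(o,a)-q(o,a')$. An observation in $O_0$ has only
one history. Continuity in $\pi$ and Step 3 above finish the proof. \qed

\section{Proof of Proposition~\ref{prop:shuffle}}\label{app:shuffle}

Write
$\St_j(X_1,\dots,X_j)=\sum_\sigma\sgn(\sigma)X_{\sigma(1)}\cdots X_{\sigma(j)}$.
The theorem of \citet{amitsur1950} states that $\St_{2k}$ vanishes on all real
$k\times k$ matrices. Expanding in the first factor shows that $\St_j$ vanishes
on them for every $j\ge2k$.

For each card $i$ define
\[
X_{i,a}(m,m')=\pi(a\mid i,m)\,\mu(m'\mid m,i,a),\qquad X_i=\sum_aX_{i,a}.
\]
Let $g(m)$ be the mean action at the blank in memory state $m$. We check that
$q=0$ solves \eqref{eq:td}. For this table,
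$G^\lambda_t=(\gamma\lambda)^{N-t}a_N\sgn(\sigma)$.

At a cell of the blank with memory state $m$, the right side of \eqref{eq:td} is
a multiple of the $m$th entry of $\nu\,\St_N(X_1,\dots,X_N)$. This is zero when
$N\ge2k$.

Now take a cell $(i,m,a)$. Let $Y_i$ be $X_{i,a}$ with every row except row $m$
set to zero, and let $Y_j=X_j$ for $j\ne i$. Let $t(\sigma)\le N-1$ be the time at
which card $i$ appears. The right side of \eqref{eq:td} is
\[
\frac{\gamma^N}{N!}\sum_\sigma\sgn(\sigma)\,\lambda^{N-t(\sigma)}\;
\nu\,Y_{\sigma(1)}\cdots Y_{\sigma(N)}\,g .
\]
For $\lambda=0$ every term is zero. For $\lambda=1$ the sum is
$\nu\,\St_N(Y_1,\dots,Y_N)\,g=0$.

For general $\lambda$, group the permutations by the set $I$ of cards that
precede $i$, and let $I'$ be the set of cards that follow it. Up to sign, the
group contributes
\[
\lambda^{N-|I|}\;\nu\,\St_{|I|}(X_j:j\in I)\;Y_i\;\St_{|I'|}(X_j:j\in I')\,g .
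\]
If $N\ge4k$, then $|I|+|I'|\ge4k-1$. One of the two sets has at least $2k$
elements, so every group contributes zero. \qed

\section{Proof of the characterization}\label{app:silent}

Write $G_t$ for the Monte Carlo return, and define the \emph{residual} of a cell
by
\[
R(y)=\sum_{t\ge0}\gamma^{t+1}\,
\E\bigl[\one\{y_t=y\}\bigl(G_{t+1}-q^1(y_{t+1})\bigr)\bigr].
\]

\begin{lemma}\label{lem:residual}
For the standard pair and every controller, $\sum_y|R(y)|\le2\Lambda(C)$.
\end{lemma}

\begin{proof}
Let $\delta=q^1-q^0$. Subtracting the two equations \eqref{eq:td} gives
\[
R(y)=d(y)\delta(y)-\sum_t\gamma^{t+1}\E[\one\{y_t=y\}\delta(y_{t+1})].
\]
Summed over $y$ in absolute value, each term is at most $\Lambda(C)$.
\end{proof}

We will also use the following consequence of \eqref{eq:td} at $\lambda=1$. For
every memory state $m$,
\begin{equation}\label{eq:balance}
\sum_t\gamma^t\,\E\bigl[\one\{m_t=m\}\bigl(G_t-q^1(y_t)\bigr)\bigr]=0 .
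\end{equation}

\subsection{Condition (ii) implies silence}

Fix a controller $C$ and a memory state $m$, and let $\rho$ be $C$ started in
$m$. When $L_o(b^{(m)})>0$,
\[
\sum_a\pi(a\mid o,m)\,q^1(o,m,a)=\frac{b^{(m)}D_oV^\rho_o}{L_o(b^{(m)})}.
\]
Condition on a word $w$ of length $t\ge1$, on a memory path with $m_t=m$, and on
the episode continuing. The law of $s_t$ is proportional to $b_w$, whose support
lies in that of $b^{(m)}$. Up to the normalization $b_w\one$, the conditional
mean of $q^1(y_t)$ is
\[
\sum_oL_o(b_w)\frac{b^{(m)}D_oV^\rho_o}{L_o(b^{(m)})}
=\sum_\K L_\K(b_w)\frac{J^\rho_\K(b^{(m)})}{L_\K(b^{(m)})}
=\sum_\K J^\rho_\K(b_w).
\]
Terms with zero denominator have probability zero and are omitted. The first
equality uses the definition of twins, and the second uses (ii). With the same
normalization, the last sum is the conditional mean of $G_t$. Hence
$\E[q^1(y_t)-G_t\mid y_0,\dots,y_{t-1}]=0$ for $t\ge1$. Since
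\[
G^\lambda_t(q^1)-G_t=(1-\lambda)\sum_{j\ge1}\gamma^j\lambda^{j-1}
\bigl(q^1(y_{t+j})-G_{t+j}\bigr),
\]
the table $q^1$ solves \eqref{eq:td} for every $\lambda$.

\subsection{Silence implies condition (ii)}

\paragraph{Step 1: reduction to the standard pair.}
Let $C$ be a controller whose policy has full support. Form a new environment
with hidden state $(s,o,m)$ and observation $(o,m)$, where $m$ evolves as in $C$.
Each controller for the new environment is a controller for the old one, with
product memory and the same cells. So the new environment is silent at every
size. In it, $C$ is a memoryless policy, and Proposition~\ref{prop:exact} gives
$q^0=q^1$. By continuity this holds for all controllers. By
Lemma~\ref{lem:residual}, all residuals of all controllers vanish.

\paragraph{Step 2: an arbitrary pool.}
By linearity we may assume that $\rho$ has a deterministic initial state. By
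duplicating that state we may assume it is never revisited. Call it $\mF$.

Add a memory state for each word of length at most $\ell$, and an absorbing
state. All of these act uniformly. Start in $\mF$ or in the empty word. From a
word $u$ with $|u|<\ell$, after letter $c$, move to $\mF$ or to the word $uc$.
From words of length $\ell$, move to the absorbing state. By choosing the
probabilities, we can give $\mF$ the weight
$\bar b=\sum_{|w|\le\ell}\tau_wb_w$ for any small positive numbers $\tau_w$. These
vectors fill an open subset of $\B_0$, on which every $L_o$ is positive.

The memory state $w=uc$ is entered only from the cell that has memory $u$ and
letter $c$. By \eqref{eq:balance} it contributes nothing to that cell's residual.
So the contribution of $\mF$ vanishes too. Grouping twins as before, this says
\begin{equation}\label{eq:fractions}
\sum_\K L_\K(b_w)\,\frac{J^\rho_\K(\bar b)}{L_\K(\bar b)}=\sum_\K J^\rho_\K(b_w)
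\qquad(1\le|w|\le\ell).
\end{equation}

\paragraph{Step 3: partial fractions.}
Clearing denominators turns \eqref{eq:fractions} into a polynomial identity in
$\bar b\in\B_0$. It shows that $L_\K$ divides
$L_\K(b_w)\,J^\rho_\K\prod_{\K'\ne\K}L_{\K'}$. The linear forms of distinct
classes are not proportional. So if $L_\K(b_w)\ne0$ for some such $w$, then
$L_\K$ divides $J^\rho_\K$, which is (ii).

Otherwise $b_wD_o=0$ for all these $w$ and all $o\in\K$, by nonnegativity. Both
forms then vanish on $\B$. Since $\B$ has codimension at most one in $\B_0$ and
$L_\K\ne0$, they are again proportional. This proves
Theorem~\ref{thm:silent}. \qed

\section{Proofs for Section \ref{sec:value}}\label{app:value}

\subsection{Proof of Theorem~\ref{thm:value}}

Write $\bar\Lambda=\Lambda_{2k+4}$. Let $C^*$ attain $J_k$. The return is linear
in the initial law, so we may give $C^*$ a deterministic initial state. Let $f_j$
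be its action rule in memory state $j$, and put
$b_{t,j}=\gamma^t\Pr(s_t=\cdot\,,\,m_t=j)$ under $C^*$. Define
\[
z_0=1-\frac1T,\qquad \bar b=\sum_{t<T}\sum_jz_0^t\,b_{t,j}.
\]

\paragraph{Step 1: a memoryless competitor.}
For a memoryless $\pi$ let $\bar Q^\pi(o,a)=\bar bD_oQ^\pi_a/(\bar bD_o\one)$,
or zero if the denominator vanishes. This is continuous in $\pi$. The policies
that are greedy for $\bar Q^\pi$ form a nonempty convex set, and this
correspondence has closed graph. By Kakutani's theorem some $\pi$ is greedy for
its own $\bar Q^\pi$. Fix it and drop the superscript.

For any randomized action rule $f$ put
\[
\Delta_f=\sum_{o,a}\bigl(f(a\mid o)-\pi(a\mid o)\bigr)\,
D_o\bigl(Q_a-\bar Q(o,a)\one\bigr).
\]
By construction $\bar b\Delta_f=0$. Telescoping $V^\pi$ along an episode of
$C^*$ gives
\begin{equation}\label{eq:pdl}
J_k-p_0V^\pi=\sum_{t,j}b_{t,j}\sum_{o,a}\bigl(f_j(a\mid o)-\pi(a\mid o)\bigr)D_oQ_a
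\;\le\;\sum_{t,j}b_{t,j}\Delta_{f_j},
\end{equation}
where the inequality holds because $\pi$ is greedy for $\bar Q$. We bound the
right side through the polynomials
\[
g_{j,f}(z)=\sum_{t=1}^{T-1}z^{t-1}\,b_{t,j}\Delta_f .
\]

\paragraph{Step 2: two copies and one pool.}
Fix $j$ and $p\in[1/(4T^2),1]$. Put $\eta=1/(8T^2)$ and $\alpha=\eta/p\le\frac12$.
Build a controller from the following parts.
\begin{itemize}\itemsep2pt
\item State $\mF$ plays a rule $f$ and moves to $\mZ$, which is absorbing and
plays $\pi$.
\item With probability $\alpha$ the episode starts in a \emph{selective} copy of
$C^*$, through an extra start state that is never revisited. At each transition
this copy stops with probability $p$. On stopping it moves to $\mF$ if its next
memory state would have been $j$. Otherwise it moves to an absorbing state $\mD$
that plays $\pi$.
\item With probability $1-\alpha$ the episode starts in a \emph{reference} copy
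of $C^*$. Before each step, including the first, this copy is diverted to $\mF$
with probability $1/T$.
\end{itemize}
There are $2k+4$ states. The weight of $\mF$ is
\[
\eta\,b+\frac{1-\alpha}{T}\,\bar b,\qquad\text{where}\quad
b=\sum_{t\ge1}(1-p)^{t-1}b_{t,j},
\]
and it does not depend on $f$. For $t<T$ we have $z_0^t\ge1/3$, so $b\le3\bar b$
entrywise. Also $3\eta\le1/(2T)$. The reference copy therefore supplies a
fraction $\theta_o\in[\frac12,1]$ of the weight of $\mF$ at each observation
$o$. Set $\theta_o=1$ where that weight is zero. Since $q^1(o,\mF,a)$ is the
pooled mean of $Q_a$, each visited cell of $\mF$ satisfies
\begin{equation}\label{eq:shrink}
bD_o\bigl(Q_a-q^1(o,\mF,a)\one\bigr)=\theta_o\,bD_o\bigl(Q_a-\bar Q(o,a)\one\bigr).
\end{equation}

\paragraph{Step 3: the residual of the selective copy.}
Sum $R(y)$ over all cells of the selective copy, its start state and $\mD$. Every
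successor of these cells, other than $\mF$, is entered only from them and never
at time $0$. By \eqref{eq:balance} those successors contribute zero. By
\eqref{eq:shrink} the sum is therefore
\[
R_f=\eta\sum_{o,a}\theta_o\,f(a\mid o)\;bD_o\bigl(Q_a-\bar Q(o,a)\one\bigr).
\]
Lemma~\ref{lem:residual} gives $|R_f|\le2\bar\Lambda$ for every rule $f$.

Given $f$, the rule $f'=\pi+(f-\pi)/(2\theta_o)$ is a mixture of $f$ and $\pi$ at
each observation. It satisfies $R_{f'}-R_\pi=\frac\eta2\,b\Delta_f$. Hence
\[
|g_{j,f}(1-p)|=|b\Delta_f|\le\frac{8\bar\Lambda}{\eta}=64\,T^2\bar\Lambda .
\]

\paragraph{Step 4: removing the stopping rate.}
Markov's inequality for polynomials states that a real polynomial $g$ of degree
at most $T$ has $\max_{[0,1]}|g'|\le2T^2\max_{[0,1]}|g|$ \citep{borwein1995}. Step
3 bounds $g_{j,f}$ on $[0,1-1/(4T^2)]$. On the rest of $[0,1]$ it changes by at
most half its maximum. So $|g_{j,f}|\le128\,T^2\bar\Lambda$ on all of $[0,1]$.

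The terms of \eqref{eq:pdl} with $t\ge1$ sum to
$\sum_jg_{j,f_j}(1)\le128\,kT^2\bar\Lambda$. For the term with $t=0$, the identity
$\bar b\Delta_f=0$ gives
\[
|p_0\Delta_f|=z_0\Bigl|\sum_jg_{j,f}(z_0)\Bigr|\le128\,kT^2\bar\Lambda
\]
for every $f$. Adding the two bounds and using $J_1\ge p_0V^\pi$ proves the
theorem. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}

Let $N=T-1$. Show $N$ independent fair signs $x_1,\dots,x_N$, each labelled with
its time, and then a blank. Actions are $\pm1$. For a nonempty set
$I\subseteq\{1,\dots,N\}$, environment $I$ pays $a\chi_I$ at the blank, where
$\chi_I=\prod_{i\in I}x_i$. One bit can track $\chi_I$, so $J_2=\gamma^N$, while
$J_1=0$.

Fix a controller. The law of its cells does not depend on $I$. Write
\eqref{eq:td} as $q^\lambda=u+Kq^\lambda$ with $K\ge0$. For a cell $y$ of time
$t$,
\[
d(y)\,|u(y)|\le\bigl|\E[\one\{y_t=y\}\,a_N\chi_I]\bigr|,\qquad
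\sum_{y'}d(y')K(y',y)=(1-\lambda^t)\,d(y)\le d(y).
\]
So $K$ does not increase the norm $\|q\|=\sum_yd(y)|q(y)|$. It links each cell
only to later ones, so its $T$th power is zero. Hence $\|q^\lambda\|\le T\|u\|$.

Apply Parseval's identity to the function
$x\mapsto\E[\one\{y_t=y\}a_N\mid x]$. It gives
\[
\sum_I\E[\one\{y_t=y\}\,a_N\chi_I]^2\le\Pr(y_t=y).
\]
By Cauchy--Schwarz, the average of $d(y)|u(y)|$ over nonempty $I$ is at most
$\sqrt{\Pr(y_t=y)/(2^N-1)}$. There are at most $4k$ cells at each time, so the
average of $\|u\|$ is at most $2T\sqrt{k/(2^N-1)}$. Now use
$\Lambda\le\|q^\lambda\|+\|q^{\lambda'}\|$, take the expectation over controllers,
and choose an $I$ whose value is at most the average. \qed

\section{Assumptions ledger}\label{app:ledger}

\begin{center}\small
\begin{tabular}{llll}
\toprule
statement & environments & pairs & status\\
\midrule
Theorem~\ref{thm:complete} (completeness) & any horizon & all & proven\\
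Theorem~\ref{thm:clock} (one bit) & clocked & all & proven\\
Theorem~\ref{thm:size} ($T/2+O(1)$ states) & finite horizon & standard & proven\\
Theorem~\ref{thm:size} ($\log_2T+O(1)$ bits) & finite horizon & all & proven\\
Theorem~\ref{thm:silent} (characterization) & any horizon & all & proven\\
Theorem~\ref{thm:value} (certificate) & finite horizon & standard & proven\\
Proposition~\ref{prop:weak} (weak signals) & clocked parities & all & proven\\
sharp dependence on $n$ alone & any horizon & all & open\\
\bottomrule
\end{tabular}
\end{center}

Every statement assumes finite state, observation and action sets, a discount in
$(0,1)$, and the exact fixed points of \eqref{eq:td}.

\end{document}
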